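# A Cubic Dini Threshold for Denoising Ideal Autoregressive Conditional Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive conditional neural processes (AR CNPs; Bruinsma et al., 2023) draw a function by generating noisy points one at a time and then reading off the predictive mean. The existing justification for this denoising step assumes that the points come from the true process. In use, they come from the model. We determine when the denoised sample converges for the *ideal* CNP, whose Gaussian predictions have exactly the Bayesian mean and variance. Suppose that the noise is Gaussian, the target inputs are independent and uniform on a cube, and the sample paths share a uniform bound and a modulus of continuity $\omega$. If $\int_0^1\omega(h)^3\,dh/h<\infty$, then the denoised sample converges almost surely, for every prior. If the integral diverges and $\omega(h)\log(1/h)\to\infty$ as $h\to0$, then there is a prior for which, with probability as close to one as desired, the denoised sample returns arbitrarily close to *every* function with that bound and modulus. This prior has infinitely differentiable paths, and the predictive variance still tends to the noise variance. With skewed noise, even a random constant function can make the denoised sample diverge.

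## 1 Introduction

A conditional neural process (CNP; Garnelo et al., 2018) maps a data set to independent Gaussian predictions. Bruinsma et al. (2023) showed that feeding its samples back into it, one at a time, gives a strong model of dependent, non-Gaussian data. We call such a run a *rollout*. A rollout contains observation noise, so they obtain a function by passing the rollout through the model once more and taking the predictive mean.

Their Proposition 2.2 supports this step. It says that the posterior mean of a continuous process recovers the process at every limit point of the inputs. The observations in that proposition are drawn from the true process, so the posterior mean is a martingale. Along a rollout it need not be one, even with unlimited training data and capacity, because each draw comes from a Gaussian approximation to the Bayesian predictive. The proposition therefore leaves open whether a long rollout defines a function at all.

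| Points drawn from | Noise | Sample paths | Denoised sample |
|---|---|---|---|
| True process (Bruinsma et al., 2023) | Finite variance | Continuous, bounded second moments | Converges |
| Rollout (Proposition 2) | Gumbel | Constant in $x$ | Can tend to $+\infty$ |
| Rollout (Theorem 3) | Gaussian | Bounded, $\int\omega^3\,dh/h<\infty$ | Converges |
| Rollout (Theorem 4) | Gaussian | Bounded, $\int\omega^3\,dh/h=\infty$ | Can be dense in the class |

*Table 1: Behaviour of the denoised sample of the ideal CNP. The last two rows assume independent uniform inputs. The last row also assumes $\omega(h)\log(1/h)\to\infty$.*

We show how far the proposition extends to rollouts (Table 1). Our contributions are:

- We give a closed-form example that meets every hypothesis of the proposition, but whose denoised rollout grows like $0.278\log n$.
- For Gaussian noise, uniform random inputs and any prior on a bounded equicontinuous class, we prove that the predictive variance tends to the noise variance. Under a cubic Dini condition, the denoised sample converges uniformly to a function in the support of the prior.
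- We prove that this condition is sharp among moduli with $\omega(h)\log(1/h)\to\infty$. In the counterexample, all derivatives of the process have finite moments of all orders. Yet with high probability even the running average of the generated outputs has no limit.

## 2 Denoising Autoregressive Samples

**Setup.** Let $\mathcal X=[0,1]^d$ with the maximum norm. A random continuous function $f$ with prior $\Pi$ is observed as $y_i=f(x_i)+\varepsilon_i$. The noise variables are i.i.d., centred and independent of $f$ and the inputs. Write $D_n=(x_i,y_i)_{i\le n}$, let $\Pi_n$ be the posterior given $D_n$, and put
$$m_n(x)=\int f(x)\,\Pi_n(df),\qquad v_n(x)=\int (f(x)-m_n(x))^2\,\Pi_n(df).$$
We start from an empty context. Any other context can be absorbed into $\Pi$.

The ideal CNP predicts the Gaussian with the Bayesian predictive mean and variance:
$$q_n(\cdot\mid x)=\mathcal N\big(m_n(x),\ \operatorname{Var}\varepsilon_1+v_n(x)\big).$$

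**Procedure 1 (Rollout and denoising; Bruinsma et al., 2023).** For $n=0,1,\dots$, draw $y_{n+1}\sim q_n(\cdot\mid x_{n+1})$ and append $(x_{n+1},y_{n+1})$ to the data. The *denoised sample* after $n$ steps is $m_n$.

We write $Q$ for the law of the rollout and $P$ for the law of true data. In everything below, $P$ and $Q$ have the same null sets after any finite number of steps. No result depends on how a conditional expectation is defined on a null set.

**Skewed noise.** The recovery result of Bruinsma et al. allows any centred noise of finite variance. In that generality it does not extend to rollouts. Let $\gamma$ be Euler's constant.

**Proposition 2 (Divergence for a constant function).** *Let $\Lambda,E_1,E_2,\dots$ be independent standard exponential variables. Put $f\equiv-\log\Lambda-\gamma$ and $\varepsilon_i=\log E_i+\gamma$. For any sequence of distinct inputs, $Q$-almost surely, $m_n-(\rho-1)\log n$ converges to a finite limit, where $\rho=\exp(\pi^2/12-\gamma)\approx1.278$.*

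The proof is in Appendix A. Here the Gaussian prediction has the wrong shape even when $f$ is known. With Gaussian noise, the shape becomes correct as the posterior concentrates. Bruinsma et al. (2023, Appendix D) argue on this basis that late steps of a rollout should be accurate. The remaining question is whether the small errors of the late steps can accumulate.

**Gaussian noise.** From now on, the noise is $\mathcal N(0,1)$ and the inputs are i.i.d. uniform on $\mathcal X$. Other positive noise variances follow by rescaling. The inputs thus arrive in random order, as Bruinsma et al. recommend.

A *modulus* is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(h)\to\omega(0)=0$ as $h\to0$. For $b>0$, define
$$\mathcal F=\mathcal F(b,\omega)=\{f:\ \|f\|_\infty\le b,\ \ |f(x)-f(x')|\le\omega(|x-x'|)\text{ for all }x,x'\}.$$
This set is convex and compact in the uniform norm. The *cubic Dini condition* is
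$$\int_0^1\frac{\omega(h)^3}{h}\,dh<\infty.\tag{D}$$

**Theorem 3 (Recovery from rollouts).** *Assume standard Gaussian noise and i.i.d. uniform inputs, and let $\Pi$ be any prior on $\mathcal F(b,\omega)$. Then $\|v_n\|_\infty\to0$, $Q$-almost surely. If (D) holds, then, $Q$-almost surely, $m_n$ converges uniformly to a function in the support of $\Pi$.*

The proof is in Appendix B. The theorem covers Hölder balls of every positive exponent, in every dimension and at every signal-to-noise ratio. The next theorem shows that (D) is sharp.

**Theorem 4 (Failure beyond the threshold).** *Assume standard Gaussian noise and i.i.d. uniform inputs. Suppose that (D) fails and that $\omega(h)\log(1/h)\to\infty$ as $h\to0$. For every $b>0$ and $\eta\in(0,1)$, there are a prior $\Pi$ on $\mathcal F=\mathcal F(b,\omega)$ and a deterministic sequence $(\bar\mu_n)$ in $\mathcal F$ with the following properties.*

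1. *The paths of $\Pi$ are $C^\infty$, and $\int\|f\|_{C^r}^p\,\Pi(df)<\infty$ for all positive integers $r,p$.*
2. *Every function in $\mathcal F$ is the uniform limit of a subsequence of $(\bar\mu_n)$.*
3. *With $Q$-probability at least $1-\eta$,*
$$\|m_n-\bar\mu_n\|_\infty\to0\qquad\text{and}\qquad\frac1n\sum_{i=1}^ny_i-\int_{\mathcal X}\bar\mu_n(x)\,dx\to0.$$

The proof is in Appendix C. Together the two theorems give an exact exponent, which does not depend on $d$ or $b$.

**Corollary 5 (The critical modulus).** *In the same setting, let $\omega(h)=(\log(e/h))^{-a}$ with $a>0$. The denoised sample converges $Q$-almost surely for every prior on $\mathcal F(b,\omega)$ if and only if $a>1/3$.*

**Consequences.** The prior of Theorem 4 has four further implications.

First, the predictive variance does not reveal the failure. By Theorem 3, the model eventually reports almost no uncertainty about $f$, while its mean keeps travelling through $\mathcal F$.

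Second, the failure is already present in the generated points. Noisy observations of a fixed integrable function have a convergent running average. On the event in Theorem 4, the running average has every point of $[-b,b]$ as a limit point.

Third, auxiliary points need not help. Bruinsma et al. (2023, Appendix M) improve the prediction at a target $x$ by first rolling out $R$ uniform auxiliary points and then averaging them out. The mean of the resulting draw is $\mathbb E_Q[m_R(x)]$, which is exact for $R=0$. Since the constants $\pm b$ belong to $\mathcal F$, Theorem 4 gives
$$\limsup_{R\to\infty}\mathbb E_Q[m_R(x)]\ge(1-2\eta)b,\qquad\liminf_{R\to\infty}\mathbb E_Q[m_R(x)]\le-(1-2\eta)b.$$

Fourth, a likelihood guarantee does not ensure that samples converge. By their Proposition 2.1, the ideal AR CNP is at least as close to the truth in Kullback–Leibler divergence as the ideal Gaussian neural process. For our prior, the latter is noise added to a Gaussian process with $C^\infty$ mean and covariance, which does have smooth samples.

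## 3 Connections to Other Predictive Sampling Schemes

**Neural processes.** The closest result is Proposition 2.2 of Bruinsma et al. (2023). Young (2026) proves a tight $O(n^{-2})$ bound on a one-step conditioning consistency gap for a class of CNP architectures. Mortimer et al. (2026) quantify the non-exchangeability of an autoregressive prediction rule by a KL gap. These quantities concern finite contexts and horizons. We know of no earlier convergence criterion or counterexample for the denoised rollout of the ideal CNP.

**Predictive resampling.** Procedure 1 is a form of predictive resampling (Fong et al., 2023). Convergence of such schemes is classical when the predictives form a martingale (Berti et al., 2004). Battiston and Cappello (2025) and Leisen et al. (2025) allow summable departures from that property, and Frazier and Wang (2026) study biased Gaussian updates.

Closest to our setting, Liu et al. (2026) prove convergence for a regression scheme with moment-matched Gaussian predictives. Their state consists of two moment functions, which are martingales by construction. The ideal CNP instead retains the exact posterior and approximates only the draw. Theorem 4 shows that this rule can violate every condition that implies almost sure convergence of the predictives. Theorem 3 obtains convergence from path regularity, with no martingale-type assumption.

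**Bayesian inference on data from another law.** Posteriors can oscillate under misspecification (Berk, 1966), in infinite-dimensional models (Diaconis and Freedman, 1986), and when the learner's actions affect its data (Nyarko, 1991). Our mixture of increasingly fine random functions is in the spirit of the inconsistency example of Barron et al. (1999). The added constraint here is that the prior is the only thing we can choose. Every observation is generated with the mean and variance that the current posterior predicts.

**Techniques.** Several tools in the proofs are standard. Lemma B.1 is the Hermite moment-matching bound used by Cai and Low (2011) and Wu and Yang (2020). A related sixth-power bound appears for diffusion models in Akhtar et al. (2026). We also use exponential tests (Schwartz, 1965), square roots of likelihood ratios (Walker, 2004), and second moments of random-sign mixtures (Ingster and Suslina, 2003).

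## 4 The Origin of the Cubic Threshold

This section gives the ideas informally. The appendices do not rely on it.

**An upper bound on the drift.** After $n$ points, the unresolved part of $f$ has amplitude at most about $\delta=\omega(n^{-1/(2d)})$. The Gaussian prediction gets two moments right, so its error is of order $\delta^3$, or $\delta^6$ nats per point. Under $P$, moving the posterior mean by $\Delta$ between times $n$ and $2n$ costs about $n\Delta^2$ nats. The rollout can therefore move by at most about $\delta^3$ per doubling of $n$. Condition (D) says that these displacements are summable.

**A prior that attains the bound.** The prior has levels indexed by $k$. Level $k$ adds very fine, skewed fluctuations of amplitude $\delta_k$ to a mean function $\mu_k$. The sign of the skew is chosen independently on each cell of a coarser partition.

While a cell contains far fewer than $\delta_k^{-6}$ points, its sign cannot be identified and the skew cancels. The level then fits Gaussian data well. Once the cells contain far more points, the level must explain them with one sign per cell, and it loses order $\delta_k^6$ nats per point. The number of cells therefore sets the time at which the rollout rejects the level.

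We arrange for one level to be rejected per doubling of $n$. The posterior passes to the next levels, provided that consecutive means differ by $o(\delta_k^3)$. If $\sum_k\delta_k^3=\infty$, the means can travel through the whole class.

## 5 Limitations and Conclusion

For Gaussian noise, uniform random inputs and bounded paths, the cubic Dini condition guarantees that the ideal AR CNP's denoised sample converges. It is necessary for such a guarantee whenever $\omega(h)\log(1/h)\to\infty$. Smoothness of the individual paths, even with all moments finite, cannot replace it.

Irregular moduli that fail both (D) and this side condition are not settled. Theorem 3 does not assert that the limit has law $\Pi$, and it does not cover unbounded priors or arbitrary orderings. Theorem 4 is asymptotic, with very large constants, and says nothing quantitative about trained networks at practical rollout lengths. The drift in Proposition 2 is much faster, but it uses non-Gaussian noise and an unbounded prior. The corresponding threshold for mixture-valued predictions remains open.

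## Appendix A: Proof of Proposition 2

The variable $\log E_i$ has mean $-\gamma$ and variance $\pi^2/6$. So the noise is centred, and both it and $f$ have finite variance.

Under $P$, given $\Lambda$, the variables $e^{y_i}=E_i/\Lambda$ are exponential with rate $\Lambda$. The posterior of $\Lambda$ is therefore Gamma with shape $n+1$ and rate $S_n=1+\sum_{i\le n}e^{y_i}$. With $\psi$ the digamma function,
$$m_n=\log S_n-\psi(n+1)-\gamma,\qquad v_n=\psi'(n+1).$$

Under $Q$ we have $y_{n+1}=m_n+s_nZ_n$, where $s_n^2=\pi^2/6+\psi'(n+1)$ and the $Z_n$ are independent standard Gaussians. Hence
$$\log S_{n+1}-\log S_n=\log(1+X_n),\qquad X_n=\exp\big(s_nZ_n-\psi(n+1)-\gamma\big),$$
and the $X_n$ are independent. Since $\psi(n+1)=\log n+O(1/n)$ and $\psi'(n+1)=O(1/n)$,
$$\mathbb EX_n=\rho/n+O(n^{-2}),\qquad \mathbb EX_n^2=O(n^{-2}).$$
Now use $\max\{0,x-x^2/2\}\le\log(1+x)\le x$ for $x\ge0$. The independent variables $\log(1+X_n)-\rho/n$ have absolutely summable means and summable variances, so their sum converges almost surely. Thus $\log S_n-\rho\log n$ converges, and so does $m_n-(\rho-1)\log n$. ∎

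## Appendix B: Proof of Theorem 3

**Additional notation.** Let $\phi$ be the standard Gaussian density, and let $Z\sim\phi$ be independent of other variables. The Hermite polynomials satisfy $\int H_iH_j\phi=j!\,1_{i=j}$ and $\mathbb EH_j(u+Z)=u^j$. The Bayesian predictive is $p_n(y\mid x)=\int\phi(y-f(x))\,\Pi_n(df)$.

By convexity, $m_n\in\mathcal F$. By compactness, for sequences $f_n,g_n\in\mathcal F$,
$$\|f_n-g_n\|_2\to0\quad\Longrightarrow\quad\|f_n-g_n\|_\infty\to0.\tag{1}$$

**Lemma B.1.** *Let $U$ be centred, with variance $v$ and $|U|\le2b$. Let $p$ be the density of $U+Z$ and let $q=\mathcal N(0,1+v)$. Then $\mathrm{KL}(p,q)\le\frac12\log(1+v)$. If $v\le\frac12$, then $\int q^2/p\le1+C_0\,\mathbb EU^6$, where $C_0$ depends only on $b$.*

*Proof.* Since two moments match, $\mathrm{KL}(p,q)$ is the differential entropy of $q$ minus that of $p$. The latter is at least the entropy of $Z$, which gives the first claim.

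Jensen's inequality gives $p(y)/\phi(y)=\mathbb Ee^{Uy-U^2/2}\ge e^{-v/2}$. Let $V\sim\mathcal N(0,v)$. Both $p/\phi$ and $q/\phi$ lie in $L^2(\phi)$, so Parseval's identity gives
$$\int\frac{q^2}p-1=\int\frac{(p-q)^2}{p}\le e^{v/2}\sum_{j\ge3}\frac{(\mathbb EU^j-\mathbb EV^j)^2}{j!}.$$
Here $(\mathbb EU^j)^2\le(2b)^{2j-6}\,\mathbb EU^6$ and $(\mathbb EV^j)^2/j!\le v^j$. Finally, $\sum_{j\ge3}v^j\le2v^3\le2\,\mathbb EU^6$. ∎

We first show that the conclusion of the theorem has probability bounded below uniformly over priors. A zero–one law then raises this probability to one. No constant or $o(1)$ term in this appendix depends on $\Pi$.

**Step 1: Scales.** Let $A_k$ average a function over the dyadic cubes of side $h_k=2^{-\lfloor k/(2d)\rfloor}$. These partitions are nested, and the $k$th has at most $2^{k/2}$ cubes. Put $\omega_k=\omega(h_k)$, so that $\|f-A_kf\|_\infty\le\omega_k$ on $\mathcal F$. For a constant $\kappa$ chosen in Step 3, set
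$$r_k=\max\Big\{2^{-k/8},\ \kappa\max_{0\le j\le k}2^{-(k-j)/8}\omega_j^3\Big\}.$$
Then $r_k\to0$, and $r_j\le2^{(k-j)/8}r_k$ for $j\le k$. Consequently
$$\omega_k^3\le r_k/\kappa,\qquad2^kr_k^2\ge2^{3k/4},\qquad\sum_{j\le k}2^jr_j^2\le3\cdot2^kr_k^2.\tag{2}$$
If (D) holds, then $\sum_k\omega_k^3<\infty$, and hence $\sum_kr_k<\infty$.

**Step 2: Confidence sets under $P$.** Let $T_k$ be the set of functions $\xi$ that are constant on the cubes of the $k$th partition, take values in $(r_k/2)\mathbb Z\cap[-2b,2b]$, and satisfy $\|\xi\|_2\ge r_k/2$. Then $|T_k|\le\exp(O(k2^{k/2}))$. Define
$$\mathcal C_k=\Big\{f\in\mathcal F:\ \Big|2^{-k}\sum_{i\le2^k}\xi(x_i)y_i-\langle\xi,f\rangle\Big|\le\tfrac14\|\xi\|_2^2\ \text{ for all }\xi\in T_k\Big\}.$$
We claim that
$$\|A_k(f-g)\|_2\le r_k\qquad\text{for all }f,g\in\mathcal C_k.\tag{3}$$
If not, round $A_k(f-g)$ towards zero onto $(r_k/2)\mathbb Z$. This gives $\xi\in T_k$ with $\langle\xi,f-g\rangle\ge\|\xi\|_2^2>0$. But the definition of $\mathcal C_k$ bounds this inner product by $\frac12\|\xi\|_2^2$.

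Under $P$, given $f$, the variables $\xi(x_i)y_i$ are i.i.d. with mean $\langle\xi,f\rangle$. For $j\ge2$, their $j$th absolute moment is at most $\|\xi\|_2^2(2b)^{j-2}\,\mathbb E(b+|Z|)^j$. Bernstein's inequality and a union bound give
$$P(f\notin\mathcal C_k)\le2|T_k|\exp(-2c_0\,2^kr_k^2),$$
where $c_0>0$ depends only on $b$.

Call a time $n\in[2^k,2^{k+1}]$ *$k$-bad* if $\Pi_n(\mathcal F\setminus\mathcal C_k)>r_k^3$. For $n\ge2^k$, this posterior probability is a $P$-martingale with mean $P(f\notin\mathcal C_k)$. Doob's maximal inequality and (2) give, for all large $k$,
$$P(\text{some time is }k\text{-bad})\le\exp(-c_0\,2^kr_k^2).\tag{4}$$

**Step 3: The error of one step.** Let
$$s_k=\sup\{\|f-g\|_\infty:\ f,g\in\mathcal F,\ \|A_k(f-g)\|_2\le r_k\}.$$
Such pairs satisfy $\|f-g\|_2\le r_k+2\omega_k$, so $s_k\to0$ by (1). Splitting $f-g$ into $A_k(f-g)$ and the remainder shows that they also satisfy
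$$\|f-g\|_6^6\le32s_k^4r_k^2+2^{11}\omega_k^6.$$

Suppose that $n\in[2^k,2^{k+1}]$ is not $k$-bad. Two independent draws from $\Pi_n$ both lie in $\mathcal C_k$ with probability at least $1-2r_k^3$. By (2), (3) and Jensen's inequality,
$$\int\|f-m_n\|_\infty^2\,\Pi_n(df)\le s_k^2+8b^2r_k^3,\tag{5}$$
$$\int\|f-m_n\|_6^6\,\Pi_n(df)\le\big(2^{11}\kappa^{-2}+o(1)\big)r_k^2.$$
Choose $\kappa$ so that $2^{11}C_0\kappa^{-2}\le c_0/12$. For large $k$, (5) gives $\|v_n\|_\infty\le\frac12$. Applying Lemma B.1 at each $x$ then yields
$$\iint\frac{q_n(y\mid x)^2}{p_n(y\mid x)}\,dy\,dx\le1+\frac{c_0r_k^2}6.\tag{6}$$

**Step 4: Change of measure.** Fix $k_0$ so that (4) and (6) hold for $k\ge k_0$ and
$$\sum_{k\ge k_0}\exp(-c_02^{3k/4}/4)\le\tfrac12.$$
Put $n_0=2^{k_0}$. Let $Q'$ follow $P$ for $n_0$ steps and Procedure 1 afterwards. Its density with respect to $P$ on $D_n$, for $n\ge n_0$, is
$$\mathcal L_n=\prod_{i=n_0}^{n-1}\frac{q_i(y_{i+1}\mid x_{i+1})}{p_i(y_{i+1}\mid x_{i+1})}.$$
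Let $\tau$ be the first time that is $k$-bad for some $k\ge k_0$. Iterating (6) up to this stopping time and using (2) gives
$$\mathbb E_P\big[\mathcal L_{\tau\wedge2^{k+1}}^2\big]\le\exp(c_0\,2^kr_k^2/2).$$
The event that $\tau$ is $k$-bad is determined at time $\tau\wedge2^{k+1}$. By Cauchy–Schwarz and (4), its $Q'$-probability is at most $\exp(-c_0\,2^kr_k^2/4)$. Summing over $k$ gives $Q'(\tau=\infty)\ge\frac12$.

The chain rule and Lemma B.1 give $\mathrm{KL}(Q',Q)\le\frac{n_0}2\log(1+b^2)$. For any event $E$, data processing gives $Q'(E)\log(1/Q(E))\le\mathrm{KL}(Q',Q)+\log2$. Therefore
$$Q(\tau=\infty)\ge c_*:=\tfrac14(1+b^2)^{-n_0}.$$

**Step 5: Convergence.** Let $E$ be the event that $\int\|f-m_n\|_\infty^2\,\Pi_n(df)\to0$. If (D) holds, also require in $E$ that $m_n$ converges uniformly. We show that $\{\tau=\infty\}\subseteq E$.

The first requirement follows from (5). For the second, take $n,n'\in[2^k,2^{k+1}]$ with $k\ge k_0$. Applying (3) to independent draws from $\Pi_n$ and $\Pi_{n'}$ gives
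$$\|A_k(m_n-m_{n'})\|_2\le r_k+4br_k^3.$$
Under (D), the right side is summable in $k$. Since $A_j=A_jA_k$ for $k\ge j$, the sequence $(A_jm_n)_n$ converges in the finite-dimensional range of $A_j$, for every $j$. As $\|m_n-A_jm_n\|_\infty\le\omega_j\to0$, the sequence $(m_n)$ is uniformly Cauchy.

Thus $Q(E)\ge c_*$ for every prior on $\mathcal F$. Given $D_n$, the rest of the rollout is a rollout for the prior $\Pi_n$, which is again a prior on $\mathcal F$. The event $E$ is unaffected by dropping finitely many terms of $(\Pi_n)$. Hence $Q(E\mid D_n)\ge c_*$ for every $n$. Lévy's zero–one law gives $1_E\ge c_*$ almost surely, so $Q(E)=1$.

Finally, $\int\|f-m_n\|_\infty^2\,\Pi_n(df)$ bounds both $\|v_n\|_\infty$ and the squared distance from $m_n$ to the closed set $\operatorname{supp}\Pi$. ∎

## Appendix C: Proof of Theorem 4

### C.1 Two lemmas on skewed mixtures

Let $\zeta$ equal $2$ with probability $\frac15$ and $-\frac12$ with probability $\frac45$. Its first three moments are $0$, $1$ and $\frac32$. The first lemma will show that the rollout rejects old levels of the prior.

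**Lemma C.1.** *Let $q=\mathcal N(m,1+v)$ with $0<v\le1$. Let $p$ be any mixture of $\mathcal N(a,1)$ and $\mathcal N(a',1)$, where $a,a',m\in[-b,b]$ and $(a-a')^2\ge5v$. Then $\int\sqrt{pq}\le1-c_1v^3$, where $c_1>0$ depends only on $b$.*

*Proof.* Translate so that $m=0$. Then $p$ is the density of $U+Z$, where $U$ takes at most two values and $|U|\le2b$. Put $h=\|\sqrt p-\sqrt q\|_2$. For $j\le3$, Cauchy–Schwarz gives
$$\Big|\int H_j\,(p-q)\Big|\le h\Big(2\int H_j^2\,(p+q)\Big)^{1/2}\le C_bh.$$
Thus $|\mathbb EU|$, $|\mathbb EU^2-v|$ and $|\mathbb EU^3|$ are all at most $C_bh$.

Suppose that $C_bh\le v^{3/2}/100$. Then the variance $w$ of $U$ lies in $[0.98v,1.02v]$. Its third central moment $t=\mathbb EU^3-3w\,\mathbb EU-(\mathbb EU)^3$ satisfies $|t|\le v^{3/2}/20$. But a two-point law satisfies
$$t^2=w^2\big((a-a')^2-4w\big),$$
and the right side is at least $0.88v^3$. This is a contradiction, so $h>v^{3/2}/(100C_b)$. The claim follows from $\int\sqrt{pq}=1-h^2/2$. ∎

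The second lemma shows that a shared random sign hides the skew from a small sample.

**Lemma C.2.** *Let $0<\delta\le\frac1{10}$ and $\delta^2\le\lambda\le1$, and let $t\le\lambda\delta^{-6}$ be a nonnegative integer. Let $g=\mathcal N(0,1+\delta^2)$, let $p_\pm$ be the density of $\pm\delta\zeta+Z$, and set*
$$\ell=\frac12\prod_{i=1}^t\frac{p_+(y_i)}{g(y_i)}+\frac12\prod_{i=1}^t\frac{p_-(y_i)}{g(y_i)}.$$
*If the $y_i$ are i.i.d. from $g$, then $\mathbb E[1/\ell]\le1+C_1\lambda^{3/2}$ for an absolute constant $C_1$.*

*Proof.* In this proof $C$ denotes absolute constants. We have
$$\frac{p_\pm(y)}{\phi(y)}=\mathbb Ee^{\pm\delta\zeta y-\delta^2\zeta^2/2},\qquad\frac{g(y)}{\phi(y)}=\mathbb Ee^{\delta Zy-\delta^2Z^2/2}=\frac{e^{\delta^2y^2/(2+2\delta^2)}}{\sqrt{1+\delta^2}}.$$
By Jensen's inequality, these ratios are at least $e^{-\delta^2/2}$. Their derivatives in $\delta$ of order at most four are bounded by $Ce^{y^2/100}$ for $\delta\in[0,\frac1{10}]$. The $j$th derivative at $\delta=0$ is $H_j(y)$ times the $j$th moment of $\pm\zeta$ or of $Z$.

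Put $a_\pm=p_\pm/g-1$. The first two moments agree, and the third moments of $\zeta$ and $-\zeta$ cancel. Taylor's theorem and the preceding bounds give
$$|a_\pm|\le C\delta^3e^{y^2/100},\qquad|a_++a_-|\le C\delta^4e^{y^2/100},\qquad(1+a_\pm)^{-1}\le Ce^{y^2/100}.$$

For $a>-1$ we have $(1+a)^{-4}\le1-4a+10a^2\max\{1,(1+a)^{-6}\}$. Since $\mathbb E_ga_\pm=0$, it follows that $\mathbb E_g(1+a_\pm)^{-4}\le1+C\delta^6$. By convexity and independence,
$$\mathbb E\ell^{-4}\le(1+C\delta^6)^t\le e^C.$$

Let $\alpha=\mathbb E_ga_+^2=\mathbb E_ga_-^2$ and $\beta=\mathbb E_ga_+a_-$. Then $|\beta|\le\alpha\le C\delta^6$ and $\alpha+\beta=\frac12\mathbb E_g(a_++a_-)^2\le C\delta^8$. Hence
$$\mathbb E(\ell-1)^2=\tfrac12(1+\alpha)^t+\tfrac12(1+\beta)^t-1\le C(t\delta^8+t^2\delta^{12})\le2C\lambda^2.$$
Since $\mathbb E\ell=1$, Hölder's inequality gives
$$\mathbb E\frac1\ell-1=\mathbb E\frac{(\ell-1)^2}{\ell}\le\big(\mathbb E(\ell-1)^2\big)^{3/4}\Big(\mathbb E\frac{(\ell-1)^2}{\ell^4}\Big)^{1/4}.$$
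The last factor is bounded, because $(\ell-1)^2\ell^{-4}\le\ell^{-2}+\ell^{-4}$. ∎

### C.2 Construction of the prior

**Constants.** Put $c=c_1/32$. Fix $\lambda\in(0,1)$ and then a positive integer $L$ such that
$$(3+5C_1)\sqrt\lambda\le c/2,\qquad5(2/3)^L\le c\lambda,\qquad\sqrt\lambda\,(3/2)^L\ge5c.\tag{7}$$
The sequences below are defined for all large $k$. The first level $K$ of the prior is chosen last, and these sequences do not depend on it.

**Amplitudes.** There is a nonincreasing sequence $(\delta_k)$ such that, for large $k$,
$$k^{-1}\le\delta_k\le k^{-1/3},\qquad\delta_k=o\big(\omega(2^{-14k})\big),\qquad\delta_{k+1}^{-1}-\delta_k^{-1}\to0,\qquad\sum_k\delta_k^3=\infty.\tag{8}$$

To construct it, let $a_k=\max\{k^{1/3},1/\omega(2^{-14k})\}$. This sequence is nondecreasing, and it is $o(k)$ because $\omega(h)\log(1/h)\to\infty$. Since (D) fails, the nonincreasing sequence $z_k=\omega(2^{-14k})^3$ has a divergent sum. By Cauchy condensation, $\sum_j2^jz_{2^j}$ diverges, and hence so does $\sum_j\min\{1,2^jz_{2^j}\}$. Condensation again gives $\sum_ka_k^{-3}=\infty$.

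Multiply $a_k$ by a nondecreasing sequence that is at least one and tends to infinity. If it grows slowly enough, the product $a'_k$ is still $o(k)$ and still has $\sum_k(a'_k)^{-3}=\infty$. Define
$$\delta_k^{-1}=\frac1k\sum_{i=k+1}^{2k}a'_i.$$
Then $a'_k\le\delta_k^{-1}\le a'_{2k}$ and $0\le\delta_{k+1}^{-1}-\delta_k^{-1}\le2a'_{2k+2}/(k+1)$, which proves (8).

Set $u_k=2^k\delta_k^6$ and $M_k=\lceil4u_k/\lambda\rceil$. By (8), $\delta_{k+1}/\delta_k\to1$ and $\delta_k^2-\delta_{k+1}^2=o(\delta_k^3)$. For large $k$ we also have
$$u_k\ge2^kk^{-6},\qquad u_{k+1}\ge\tfrac32u_k,\qquad M_k\le\min\{5u_k/\lambda,\,2^k\}.\tag{9}$$

**Fluctuations.** Cut $\mathcal X$ along its first coordinate into $M_k$ equal *coarse cells*. Cut each of these in the same way into $8^k$ equal *fine cells*. The *core* of a fine cell is its central slab of relative width $1-8^{-k}$.

For each fine cell $I$, take a $C^\infty$ function $\chi_I:\mathcal X\to[0,1]$ that equals one on the core and vanishes outside $I$. Since $M_k64^k\le2^{7k}$, we can arrange that $\|\chi_I\|_{C^r}\le B_r2^{7kr}$, with constants $B_r$ independent of $k$.

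Give each coarse cell $J$ a uniform sign $\sigma_J$, and give each fine cell $I$ a copy $\zeta_I$ of $\zeta$, all independently. Define
$$N_k=\delta_k\sum_J\sigma_J\sum_{I\subset J}\zeta_I\chi_I.$$
Then $\|N_k\|_\infty\le2\delta_k$, and $N_k$ has Lipschitz constant $O(\delta_k2^{7k})$.

Consider an increment of $N_k$ over distance $h$. If $h\ge2^{-14k}$, it is at most $4\delta_k=o(1)\,\omega(h)$ by (8). If $h<2^{-14k}$, it is $O(\delta_k\sqrt h)=o(1)\,\omega(h)$, because $\omega(h)\ge\sqrt h$ near zero. Both bounds are uniform in $h$. So there is a deterministic sequence $\epsilon_k\downarrow0$ with $N_k\in\epsilon_k\mathcal F$ for every realisation.

**Mean functions.** There are $C^\infty$ functions $\mu_k\in(1-\epsilon_k)\mathcal F$ such that every element of $\mathcal F$ is a limit point of $(\mu_k)$ and
$$\|\mu_{k+1}-\mu_k\|_\infty=o(\delta_k^3),\qquad\|\mu_k\|_{C^r}=O(k)\ \text{ for each }r.\tag{10}$$

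Indeed, smooth functions are dense in $\mathcal F$: extend a function to $\mathbb R^d$ by clipping the coordinates, then mollify. So we can choose smooth functions $g_1=0,g_2,\dots$, each in $\theta\mathcal F$ for some $\theta<1$, whose limit points are all of $\mathcal F$. By (8), we can also choose step lengths $t_k=o(\delta_k^3)$ with $\sum_kt_k=\infty$.

Start at $g_1$. After reaching $g_i$, wait until $k$ is so large that $g_{i+1}\in(1-\epsilon_k)\mathcal F$ and $\|g_{i+1}\|_{C^{i+1}}\le k$. Then move along the segment to $g_{i+1}$, with the step at index $k$ of uniform length at most $t_k$. Each segment takes finitely many steps. The sets $(1-\epsilon_k)\mathcal F$ are convex and increasing, so all the required properties hold.

**The prior.** Put $w_K=1$ and $w_k=\exp(-\sqrt\lambda\,u_k)$ for $k>K$. Draw a *level* $k\ge K$ with probability proportional to $w_k$, and set
$$f=\mu_k+N_k.$$
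Then $f$ is $C^\infty$, and $f\in\mathcal F$ by convexity. At level $k$, its $C^r$ norm is $O(2^{7kr})$ for $r\ge1$. For $k>K$, the level has probability at most $\exp(-\sqrt\lambda\,2^kk^{-6})$. This proves part 1 of the theorem.

### C.3 The rollout follows the levels

Throughout, $K$ is taken large enough for the stated inequalities to hold for all $k\ge K$.

**Good times.** *Epoch $K$* consists of the times $0\le n<2^{K+1}$. For $k>K$, *epoch $k$* consists of the times $2^k\le n<2^{k+1}$. Put $\bar\mu_n=\mu_k$ for $n$ in epoch $k$. Part 2 of the theorem is then immediate.

Let $W_k=\{j\ge K:|j-k|\le L\}$. A time $n$ in epoch $k$ is *good* if the posterior probability of the levels outside $W_k$ is at most $\delta_k^4$. Let $\tau$ be the first time that is not good. We will show that $Q(\tau<\infty)\le\eta$.

An input $x$ is *fresh* at a time $n$ in epoch $k$ if, for each $j\in W_k$, it lies in the core of a level-$j$ fine cell that contains none of $x_1,\dots,x_n$. The inputs that are not fresh have measure at most
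$$(2L+1)(n+1)8^{L-k}=O(4^{-k}).\tag{11}$$

Let $x$ be fresh, and condition on $D_n$ and on a level $j\in W_k$. The variable $\zeta_I$ at $x$ does not enter the likelihood. It therefore keeps its prior law and remains independent of the signs. So $f(x)$ has conditional mean $\mu_j(x)$ and conditional variance $\delta_j^2$.

By (8) and (10), these differ from $\mu_k(x)$ and $\delta_k^2$ by $o(\delta_k^3)$. At a good time, the other levels change the first two moments by $O(\delta_k^4)$. Hence there is a deterministic sequence $e_k=o(\delta_k^3)$, independent of $K$, such that
$$|m_n(x)-\mu_k(x)|+|v_n(x)-\delta_k^2|\le e_k\tag{12}$$
whenever $n$ is a good time in epoch $k$ and $x$ is fresh. We enlarge $e_k$, keeping it $o(\delta_k^3)$, so that it also bounds $\|\mu_{k+1}-\mu_k\|_\infty+|\delta_{k+1}^2-\delta_k^2|$.

**Regular inputs.** Let $\Omega$ be the event, determined by the inputs alone, on which the following hold:

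- For every $n$, the input $x_{n+1}$ is fresh at time $n$.
- For every $k\ge K$, the first $2^{k+1}$ inputs lie in the cores of distinct level-$k$ fine cells.
- For every $k\ge K$, each level-$k$ coarse cell contains at most $\lambda\delta_k^{-6}$ of these inputs.

The first condition fails during epoch $k$ with probability $O(2^{-k})$, by (11). The second fails at level $k$ with probability $O(4^k8^{-k})$. For the third, each count is binomial with mean at most $\lambda\delta_k^{-6}/2$. Chernoff's bound and (8) bound its failure probability at level $k$ by $2^k\exp(-\lambda k^2/6)$. These bounds are summable, so $Q(\Omega^c)\le\eta/2$ for large $K$.

**Likelihood ratios.** Fix a time $n$ in epoch $k$. Let $\mathbf q$ be the density of $y_{1:n}$ given the inputs under the rollout. Let $\mathbf p_j$ be the corresponding density under level $j$, and put $R_j=\mathbf p_j/\mathbf q$. The posterior probability of level $j$ is proportional to $w_jR_j$. We bound these weights for three groups of levels. Note that $\{\tau\ge n\}$ is the event that the times $0,\dots,n-1$ are good.

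**Future levels.** We have $\mathbb E_QR_j=1$. By (7) and (9),
$$\mathbb E_Q\sum_{j>k+L}w_jR_j=\sum_{j>k+L}e^{-\sqrt\lambda\,u_j}\le2e^{-5cu_k}\le e^{-4cu_k}.\tag{13}$$

**Past levels.** Let $K\le j<k-L$, and fix a vector $\sigma$ of level-$j$ signs. Let $R_{j,\sigma}$ be the likelihood ratio for level $j$ with these signs. Then $\sqrt{R_{j,\sigma}}$ is a product of one-step factors. Given $D_i$, the next factor has $Q$-expectation
$$\iint\sqrt{p_i^{j,\sigma}(y\mid x)\,q_i(y\mid x)}\,dy\,dx\le1,\tag{14}$$
where $p_i^{j,\sigma}$ is the predictive given the level, the signs and $D_i$.

Suppose that $i$ is a good time in epoch $k-1$. The inputs $x$ that are fresh and lie in a level-$j$ core have measure at least $\frac12$. For each of them, $p_i^{j,\sigma}(\cdot\mid x)$ is a mixture of two unit-variance Gaussians whose centres are $\frac52\delta_j$ apart. This holds however often the fine cell has been visited. Moreover, (12) gives
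$$\tfrac45\delta_k^2\le v_i(x)\le\tfrac54\delta_k^2\le\tfrac15\big(\tfrac52\delta_j\big)^2.$$
By Lemma C.1, the integral in (14) is then at most $1-c_1\delta_k^6/4$.

Epoch $k-1$ contains $2^{k-1}$ times, and all of them are good on $\{\tau\ge n\}$. Iterated conditioning gives
$$\mathbb E_Q\big[\sqrt{R_{j,\sigma}}\,;\ \tau\ge n\big]\le e^{-c_1u_k/8}=e^{-4cu_k}.$$
Now $\sqrt{R_j}\le2^{-M_j/2}\sum_\sigma\sqrt{R_{j,\sigma}}$, and $M_j\le cu_k$ by (7) and (9). Since $w_j\le1$,
$$\mathbb E_Q\Big[\Big(\sum_{K\le j<k-L}w_jR_j\Big)^{1/2};\ \tau\ge n\Big]\le k\,e^{cu_k}e^{-4cu_k}\le e^{-2cu_k}.$$

Let $S=\sum_{j\notin W_k}w_jR_j$. Combining the last display with (13) and Jensen's inequality gives $\mathbb E_Q[\sqrt S;\ \tau\ge n]\le2e^{-2cu_k}$. By Markov's inequality,
$$Q\big(S>e^{-2cu_k},\ \tau\ge n\big)\le2e^{-cu_k}.\tag{15}$$

**The current level.** Condition on an input sequence in $\Omega$. Let $\mathbf g$ be the density under which $y_1,\dots,y_n$ are independent with $y_i\sim\mathcal N(\mu_k(x_i),1+\delta_k^2)$.

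The inputs lie in distinct level-$k$ cores. So $\mathbf p_k/\mathbf g$ is a product over the coarse cells of ratios of the form $\ell$ in Lemma C.2, evaluated at the residuals $y_i-\mu_k(x_i)$. These factors are independent under $\mathbf g$, and each involves at most $\lambda\delta_k^{-6}$ points. By (9),
$$\mathbb E_{\mathbf g}[\mathbf g/\mathbf p_k]\le(1+C_1\lambda^{3/2})^{M_k}\le\exp(5C_1\sqrt\lambda\,u_k).\tag{16}$$

Next we compare $\mathbf q$ with $\mathbf g$. For $q=\mathcal N(m,1+v)$ and $g=\mathcal N(\mu,1+\delta^2)$ with $v,\delta^2\in[0,\frac12]$, direct integration gives
$$\log\int\frac{q^2}g=\frac{(m-\mu)^2}{1+2\delta^2-v}-\frac12\log\Big(1-\frac{(v-\delta^2)^2}{(1+\delta^2)^2}\Big)\le2\big(|m-\mu|+|v-\delta^2|\big)^2.$$
Let $i<n$ be a good time in epoch $l\le k$. The input $x_{i+1}$ is fresh, so (12) and the triangle inequality give
$$|m_i(x_{i+1})-\mu_k(x_{i+1})|+|v_i(x_{i+1})-\delta_k^2|\le2\sum_{j=l}^ke_j.$$
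Epoch $l$ has at most $2^{l+1}$ times. Iterated conditioning, followed by Minkowski's inequality, gives
$$\log\mathbb E_{\mathbf g}\big[(\mathbf q/\mathbf g)^2;\ \tau\ge n\big]\le16\sum_{l=K}^k2^l\Big(\sum_{j=l}^ke_j\Big)^2\le32\Big(\sum_{j=K}^k\frac{e_j}{\delta_j^3}\sqrt{u_j}\Big)^2\le\sqrt\lambda\,u_k.\tag{17}$$
The last step holds for large $K$, because $u_j$ grows geometrically and $e_j/\delta_j^3\to0$.

By Hölder's inequality, (16), (17) and (7),
$$\begin{aligned}\mathbb E_{\mathbf q}\big[(w_kR_k)^{-1/3};\ \tau\ge n\big]&=w_k^{-1/3}\,\mathbb E_{\mathbf g}\big[(\mathbf q/\mathbf g)^{4/3}(\mathbf g/\mathbf p_k)^{1/3};\ \tau\ge n\big]\\&\le w_k^{-1/3}\,\mathbb E_{\mathbf g}\big[(\mathbf q/\mathbf g)^2;\ \tau\ge n\big]^{2/3}\,\mathbb E_{\mathbf g}[\mathbf g/\mathbf p_k]^{1/3}\\&\le\exp\big(\tfrac13(3+5C_1)\sqrt\lambda\,u_k\big)\le e^{cu_k/6}.\end{aligned}$$
Applying Markov's inequality and averaging over the inputs gives
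$$Q\big(w_kR_k<e^{-cu_k},\ \tau\ge n,\ \Omega\big)\le e^{-cu_k/6}.\tag{18}$$

**All times are good with high probability.** Suppose that $S\le e^{-2cu_k}$ and $w_kR_k\ge e^{-cu_k}$. Then the levels outside $W_k$ have posterior probability at most $e^{-cu_k}\le\delta_k^4$, so time $n$ is good. Thus (15) and (18) give $Q(\tau=n,\ \Omega)\le3e^{-cu_k/6}$. By (9), for large $K$,
$$Q(\tau<\infty)\le\frac\eta2+\sum_{k\ge K}3\cdot2^{k+1}e^{-cu_k/6}\le\eta.$$

**Proof of part 3.** On $\{\tau=\infty\}$, (11) and (12) give $\|m_n-\bar\mu_n\|_2\to0$. Both functions belong to $\mathcal F$, so the convergence is uniform by (1).

Under $Q$, the variables $y_{i+1}-\int m_i(x)\,dx$ are martingale differences with bounded variances. Their averages therefore tend to zero almost surely. It remains to show that $\frac1n\sum_{i<n}\bar\mu_i-\bar\mu_n\to0$ uniformly. Fix an integer $T$, and let $n$ lie in epoch $k>K+T$. All but a fraction at most $2^{-T}$ of the times $i<n$ lie in epochs $k-T,\dots,k$. By (10), the means of these epochs differ from $\mu_k$ by $o(1)$. Hence
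$$\limsup_{n\to\infty}\Big\|\frac1n\sum_{i<n}\bar\mu_i-\bar\mu_n\Big\|_\infty\le2b\cdot2^{-T}.$$
Letting $T\to\infty$ shows that $\frac1n\sum_{i\le n}y_i-\int\bar\mu_n(x)\,dx\to0$ almost surely on $\{\tau=\infty\}$. ∎
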